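# On the Price of the Ambient Dimension in Partitioning Classification from Observable and from Privatised Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csáji, Györfi, Tamás and Walk showed that if the features lie on an unknown $k$ dimensional subspace of $\mathbb R^d$, then the exponent in the convergence rate of the cubic partitioning classifier does not depend on $d$. We prove that $d$ cannot be removed from the error bound by any choice of a fixed partition, and we determine its price. Put $\rho=d/k$. With observable data, cubes divide the sample size by $\rho^{k}$ and the best fixed partition divides it by $\rho^{k/2}$, whereas a random partition loses nothing. With Laplace privatisation the first two divisors are squared. They return to $\rho^k$ and $\rho^{k/2}$, but no further, if the privatised data may be processed in an arbitrary way. The lower bounds hold for all sample sizes. They are attained up to factors depending only on the margin exponent, for large samples in general and, for the usual sign rules, for all sample sizes when $k\ge3$. The main tool is a sharp estimate of how many cells of a bounded-diameter partition some $k$ dimensional flat must meet.

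## 1 Introduction

A partitioning classifier divides the feature space into cells and takes a majority vote in each. The cells can be fixed before any data are seen. This makes the method a natural choice under local differential privacy (LDP), where each individual sends one noisy report and the statistician never sees the features (Berrett and Butucea, 2019).

Csáji et al. (2023) analysed the cubic partition when the continuous part of the feature distribution lies on an unknown subspace of dimension $k=d_a$. The exponents of their rates involve $k$ but not the ambient dimension $d$. Their bounds are asymptotic for fixed $d$, while the model is most relevant when $d$ is large. We ask whether a better analysis, a better bandwidth or better shaped cells can remove $d$ altogether.

They cannot. The table gives the effective sample sizes that we obtain, where $\rho=d/k$ and $\alpha$ is the privacy level.

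| | cubic partition | best fixed partition | random partition |
|---|---|---|---|
| observable data, sign rule | $n/\rho^{k}$ | $n/\rho^{k/2}$ | $n$ |
| privatised data, sign rule | $n\alpha^2/\rho^{2k}$ | $n\alpha^2/\rho^{k}$ | $n\alpha^2$ |
| privatised data, any rule | $n\alpha^2/\rho^{k}$ | $n\alpha^2/\rho^{k/2}$ | $n\alpha^2$ |

The middle column ranges over all countable Borel partitions. The last row is an information bound: it limits every classifier computed from the privatised data of Csáji et al.

The reason is geometric. The subspace may pass through the two ends of any cell, so all cells must have small diameter. A typical subspace then cuts these cells into much smaller pieces. We show that some $k$ dimensional flat meets about $(\sqrt\rho/\delta)^k$ cells of any partition of the unit ball with diameters at most $\delta$. We also construct one partition for which no flat meets substantially more, provided that $k\ge3$ or $\delta$ is small.

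Random partitions are known to adapt to intrinsic dimension (Dasgupta and Freund, 2008; Kpotufe, 2009; O'Reilly and Tran, 2021). Our last column is in that spirit and serves as a benchmark. Györfi et al. (2026) apply the Laplace mechanism to Voronoi partitions of metric spaces, and He (2026) uses random shifts against data aligned with a grid. We know of no earlier determination of the dependence on $d$ for the best fixed partition.

On the geometric side, the closest work concerns pairs of points and segments. We use the ball carving of Charikar et al. (1998), who showed that $\sqrt d$ is the optimal factor in the probability of separating two given points. The same gap between $\sqrt d$ and $d$ appears for the surface area of tilings (Kindler et al., 2008). Filtser (2020) proved that a segment no longer than the cell diameter meets at most $2d$ cubes. Vander Woude et al. (2022) count the cells met by small balls. Our upper bounds hold simultaneously for all flats of a given dimension, and our lower bounds apply to general partitions.

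Section 2 treats observable data and Section 3 treats privatised data. Section 4 discusses the results. All proofs are in the Appendix.

## 2 Fixed partitions and observable data

Let $1\le k<d$ and $\rho=d/k$, and let $B$ be the closed unit ball of $\mathbb R^d$. A *flat* is a $k$ dimensional affine subspace $E$ that meets the interior of $B$. Its Lebesgue measure is $\lambda_E$.

Let $X$ have distribution $\mu$, let $Y\in\{-1,1\}$, and put $m(x)=\mathbb E[Y\mid X=x]$. For $\gamma\ge0$, let $\mathcal F$ be the class of distributions for which $\mu$ has a density $f$ on $E\cap B$ for some flat $E$, and
$$
|m(x)-m(z)|\le\|x-z\|,\qquad \mu\{0<|m|\le t\}\le t^\gamma\quad(t>0).
$$
These are the Lipschitz and margin conditions with unit constants. The expected excess error probability of a data-dependent classifier $g$ is
$$
\mathcal E(g)=\int \mathbb P\{g(x)\ne\operatorname{sign}m(x)\}\,|m(x)|\,\mu(dx).
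$$

A *partition* $\mathcal P$ is a countable Borel partition of $\mathbb R^d$, and $A(x)$ is the cell containing $x$. The cubic partition $\mathcal P_h$ is the grid with the cell $(0,h]^d$. Given i.i.d. copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, the sign rule is
$$
D_n(x)=\operatorname{sign}\nu_n(A(x)),\qquad \nu_n(A)=\frac1n\sum_{i=1}^nY_i\mathbb I_{\{X_i\in A\}}.
$$
We write $\nu(A)=\mathbb E\nu_n(A)$.

For $\mathcal P_h$, put $f_h(x)=\mu(A(x))/\lambda_E(A(x))$. The two combined margin and density conditions of Csáji et al. (2023) require, for $p=1$ and $p=2$ respectively, and for all small $h$, that
$$
\int \mathbb I_{\{0<f_h^{p/2}|m|\le t\}}\,f_h^{-p/2}\,d\mu\le c_p\,t^{\gamma_p}\qquad(t>0).\tag{1}
$$
Their Theorem 2.2 gives
$$
\mathcal E(D_n)=O\big(n^{-(1+\min\{1,\gamma,\gamma_1\})/(2+k)}\big).\tag{2}
$$

To study the role of $d$, define
$$
R_{\rm cub}=\inf_h\sup_{\mathcal F}\mathcal E(D_n),\qquad R_{\rm fix}=\inf_{\mathcal P}\sup_{\mathcal F}\mathcal E(D_n).
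$$
Define $R_{\rm ran}$ likewise, with the infimum over random partitions independent of the data. In each case the partition may depend on $n,d,k,\gamma$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors depending **only on $\gamma$**.

The relevant geometric quantity is
$$
K(\mathcal P)=\sup_E K_E,\qquad K_E=\#\{A\in\mathcal P:\lambda_E(A\cap B)>0\}.
$$
Call $\mathcal P$ *$\delta$-fine* if $\operatorname{diam}(A\cap B)\le\delta$ for every cell. Call it *regular* if finitely many cells meet $B$ and, for some direction $u$, every line parallel to $u$ meets their boundaries in a set of length zero. Finitely many semialgebraic cells, such as polyhedra, have this property. Indeed, their boundaries lie in the zero set of a nonzero polynomial, and one takes $u$ where its leading form does not vanish.

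**Theorem 2.1.** *Let $0<\delta\le1/4$.*

*(a) For $h=\delta/\sqrt d$ one has $(c\rho/\delta)^k\le K(\mathcal P_h)\le(C\rho/\delta)^k$.*

*(b) Every $\delta$-fine partition satisfies $K(\mathcal P)\ge(c\sqrt\rho/\delta)^k$.*

*(c) There is a regular $\delta$-fine partition with*
$$
K(\mathcal P)\le C^k\big\{(\sqrt\rho/\delta)^k+d\log(d/\delta)\big\}.
$$
*This is at most $(C\sqrt\rho/\delta)^k$ if $k\ge3$ or $\delta\le1/d$.*

*(d) If $k=1$, every regular $\delta$-fine partition satisfies $K(\mathcal P)\ge d+1$.*

In (d), the $d+1$ cells are met by an arbitrarily short segment. Hence the bound $2d$ of Filtser (2020) is optimal within a factor of two among regular partitions.

Put
$$
\Phi(x)=\min\{1,x\}^{(1+\gamma)/(2+\gamma+k)}.
$$
The exponent is the one found by Audibert and Tsybakov (2007) in dimension $k$ without the strong density assumption.

**Theorem 2.2.** *One has*
$$
R_{\rm cub}\asymp\Phi(\rho^k/n),\qquad R_{\rm fix}\asymp\Phi(\rho^{k/2}/n),\qquad R_{\rm ran}\asymp\Phi(1/n).
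$$
*For $k\le2$, the upper bound on $R_{\rm fix}$ is asserted only when $\Phi(\rho^{k/2}/n)\le d^{-(1+\gamma)}$. The order $\Phi(1/n)$ is also minimax among all classifiers. For $k=1$, every regular partition moreover satisfies*
$$
\sup_{\mathcal F}\mathcal E(D_n)\gtrsim\min\{1,d/n\}^{(1+\gamma)/(2+\gamma)}.
$$

The lower bounds come from a dichotomy. If some cell is long, we pass a flat through two distant parts of it and give them opposite optimal labels. If all cells are short, a random flat spreads its mass over so many cells that their votes are unreliable.

For example, fix $k\ge3$ and let $d$ grow with $n$. Cubes are consistent uniformly over $\mathcal F$ exactly when $n/d^k\to\infty$. Some fixed partition is uniformly consistent exactly when $n/d^{k/2}\to\infty$.

The loss is not caused by regions of low density. Let $\mathcal F_+\subset\mathcal F$ consist of the distributions with $f\ge a:=1/600$ on $E\cap B$ and $m=0$ outside $\frac78B$. If the cubes have diameter at most $1/8$, then $f_h\ge a$ on $\{m\ne0\}$. So (1) holds with $\gamma_1=\gamma_2=\gamma$ and $c_p=a^{-p(1+\gamma)/2}$.

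**Theorem 2.3.** *Let $\gamma\le1$. Put $\tau=\rho$ for a cubic partition and $\tau=\sqrt\rho$ for an arbitrary partition. There is $b_k>0$, depending only on $k$, such that*
$$
\sup_{\mathcal F_+}\mathcal E(D_n)\ge b_k\min\{1,\tau^k/n\}^{(1+\gamma)/(2+k)}.
$$

Thus, even where (2) has the exponent of the strong density case, a constant valid over the class must grow at least like $d^{k(1+\gamma)/(2+k)}$.

## 3 Fixed partitions under local differential privacy

Let $0<\alpha\le1$ and $N=n\alpha^2$. For a partition $\mathcal P$, individual $i$ releases
$$
Z_{i,A}=Y_i\mathbb I_{\{X_i\in A\}}+\sigma\zeta_{i,A},\qquad A\in\mathcal P,\tag{3}
$$
where $\sigma=2\sqrt2/\alpha$ and the $\zeta_{i,A}$ are independent centred Laplace variables of unit variance. This is the $\alpha$-LDP mechanism used by Csáji et al. (2023), following Berrett and Butucea (2019). The sign rule is
$$
\widetilde D_n(x)=\operatorname{sign}\widetilde\nu_n(A(x)),\qquad \widetilde\nu_n(A)=\frac1n\sum_{i=1}^nZ_{i,A}.
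$$
Define $\widetilde R_{\rm cub},\widetilde R_{\rm fix},\widetilde R_{\rm ran}$ as before, with $\widetilde D_n$ in place of $D_n$. The partition may also depend on $\alpha$, and a random partition is announced before the data are collected. Put
$$
\Psi(x)=\min\{1,x\}^{(1+\gamma)/(2+2\gamma+2k)}.
$$

**Theorem 3.1.** *One has*
$$
\widetilde R_{\rm cub}\asymp\Psi(\rho^{2k}/N),\qquad \widetilde R_{\rm fix}\asymp\Psi(\rho^{k}/N),\qquad \widetilde R_{\rm ran}\asymp\Psi(1/N).
$$
*For $k\le2$, the upper bound on $\widetilde R_{\rm fix}$ is asserted only when $\Psi(\rho^k/N)\le d^{-(1+\gamma)}$. The order $\Psi(1/N)$ is also minimax among all sequentially interactive $\alpha$-LDP procedures. For $k=1$, every regular partition moreover satisfies $\sup_{\mathcal F}\mathcal E(\widetilde D_n)\gtrsim\min\{1,d/\sqrt N\}$.*

One might hope to recover the loss by pooling neighbouring cells after the release. With observable data this works, because very small cells practically reveal the features. In (3), however, every pooled cell brings its own noise. Let $\widehat R_{\rm cub}$ and $\widehat R_{\rm fix}$ be the minimax risks when the classifier may be any function of the whole array $(Z_{i,A})$.

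**Theorem 3.2.** *For all $n$,*
$$
\widehat R_{\rm cub}\gtrsim\Psi(\rho^{k}/N),\qquad \widehat R_{\rm fix}\gtrsim\Psi(\rho^{k/2}/N).
$$
*The reverse inequalities hold for $N\ge N_0(d,\gamma)$.*

These lower bounds remain valid if $E$ and $\mu$ are revealed to the statistician after the release. The upper bounds use neither.

The last result is the private form of Theorem 2.3. It bounds from below the constant in the rate $N^{-(1+\gamma)/(2+2k)}$ given by Theorem 3.3 of Csáji et al. (2023).

**Theorem 3.3.** *In the setting of Theorem 2.3,*
$$
\sup_{\mathcal F_+}\mathcal E(\widetilde D_n)\ge b_k\min\{1,\tau^{2k}/N\}^{(1+\gamma)/(2+2k)}.
$$

## 4 Discussion

A fixed partition adapts to an unknown subspace in the exponent of the rate, but the sample size it needs is a polynomial in $d$ whose degree grows with $k$. Replacing cubes by optimal cells halves this degree. For privatised data, optimal processing of the reports halves it again. Randomising the partition removes it.

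Some questions remain. For $k\le2$ and moderate samples, our bounds on the sample size leave a logarithmic gap, coming from Theorem 2.1(c). For $k=1$ this statement also needs regularity. The example for long cells uses densities without a uniform upper bound, as the model of Csáji et al. permits; imposing such a bound may change the answer. Finally, the optimal partition and the pooling rule are not computationally efficient.

## A Proofs

Let $B_j$ be the unit ball of $\mathbb R^j$. Its volume $\omega_j$ satisfies $(2/\sqrt j)^j\le\omega_j\le(2\pi e/j)^{j/2}$. Put $B^*=\frac34B$ and $W=\frac12B_k$.

For a cell $A$, let $S_A$ be the support of $d$ dimensional Lebesgue measure restricted to $A\cap B^*$. The *mesh* of the partition is $\sup_A\operatorname{diam}S_A$. A $\delta$-fine partition has mesh at most $\delta$, and $\mathcal P_h$ has mesh at least $\min\{\sqrt d\,h,3/4\}$. Choose $y_A\in S_A$, or $y_A=0$ if $S_A$ is empty. If the mesh is at most $\delta$, then
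$$
\|x-y_{A(x)}\|\le\delta\quad\text{for almost every }x\in B^*.\tag{4}
$$

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let $\mathcal P$ have mesh at most $\delta\le1/4$. Put $\tau=\sqrt\rho$, or $\tau=\rho$ if $\mathcal P$ is cubic. There is a random affine isometry $T:\mathbb R^k\to\mathbb R^d$ with $\|T0\|\le1/2$ and $TW\subset B^*$ that has the following property. For every ball $Q\subset W$ of radius $r$, the uniform distribution $\mu_Q$ on $TQ$ satisfies*
$$
\mathbb E\sum_A\mu_Q(A)^2\le\Big(\frac{C\delta}{\tau r}\Big)^k.
$$

*Proof.* The left side is the probability that two independent points from $\mu_Q$ share a cell. So it suffices to show, for almost every $z\in W$, that
$$
\int_W\mathbb P\{A(Tz)=A(Tz')\}\,dz'\le\omega_k(C\delta/\tau)^k.\tag{5}
$$

*General partitions.* Let $(u_0,U)$ be a uniformly random orthonormal $(k+1)$-frame, and put $Tz=u_0/2+Uz$. Then $Tz$ is uniform on the sphere of radius $(1/4+\|z\|^2)^{1/2}\in[1/2,3/4)$. For almost every $z$, it therefore satisfies (4) almost surely.

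Fix two such points $z\ne z'$. Let $\Theta,\Theta'$ be the unit vectors in the directions of $Tz,Tz'$. Their angle $\theta$ is the angle between $(1/2,z)$ and $(1/2,z')$. These two vectors have squared norms at most $1/2$ and span a parallelogram of area at least $\|z-z'\|/2$. Hence $\sin\theta\ge\|z-z'\|$. By rotational invariance,
$$
\Theta'=\Theta\cos\theta+\xi\sin\theta,
$$
where, given $Tz$, the vector $\xi$ is uniform on the unit sphere of $\Theta^\perp$.

Put $y=y_{A(Tz)}$, which is a function of $Tz$. By (4), $\langle y,\Theta\rangle\ge1/4$. If $\langle y,\Theta'\rangle\ge\langle y,\Theta\rangle$, then
$$
\langle y-Tz,\xi\rangle=\langle y,\xi\rangle\ge\tan(\theta/2)\langle y,\Theta\rangle\ge\|z-z'\|/8.
$$
A coordinate of $\xi$ exceeds $s\ge0$ with probability at most $e^{-(d-1)s^2/2}$, and $\|y-Tz\|\le\delta$. When $Tz$ and $Tz'$ share a cell, either the event above or its counterpart with $z,z'$ exchanged occurs. Thus
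$$
\mathbb P\{A(Tz)=A(Tz')\}\le2\exp\Big(-\frac{(d-1)\|z-z'\|^2}{128\,\delta^2}\Big).
$$
The integral over $z'$ is at most $2(128\pi\delta^2/(d-1))^{k/2}$, which gives (5).

*Cubes.* Here $\sqrt d\,h\le\delta$. Put $Tz=V+Uz$, with $V$ uniform on $(0,h]^d$ and independent of $U$. Given $v=U(z-z')$, the probability of sharing a cell is
$$
\prod_i(1-|v_i|/h)_+\le e^{-\|v\|_1/h}.
$$
In polar coordinates, the left side of (5) is therefore at most $\omega_k\,k!\,h^k\,\mathbb E\|\xi\|_1^{-k}$, where $\xi$ is now uniform on the unit sphere of $\mathbb R^d$. The volume of the unit $\ell_1$ ball gives
$$
\mathbb E\|\xi\|_1^{-d}=\frac{2^d}{d!\,\omega_d}\le(e/\sqrt d)^d.
$$
By Jensen's inequality, the left side of (5) is at most $\omega_k(ekh/\sqrt d)^k\le\omega_k(e\delta/\rho)^k$. ∎

**Lower bounds in (a) and (b).** Take $Q=W$ in Lemma A.1. The Cauchy–Schwarz inequality gives $\sum_A\mu_W(A)^2\ge1/K(\mathcal P)$.

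**Upper bound in (a).** Let $x_0$ be the point of $E$ nearest to the origin. Then $E\cap B\subset x_0+UB_k$ for a matrix $U$ with orthonormal columns. Its rows $u_i$ satisfy $\sum_i\|u_i\|^2=k$. The cubes counted by $K_E$ correspond to distinct regions cut out of the interior of $B_k$ by the hyperplanes
$$
x_{0,i}+\langle u_i,z\rangle\in h\mathbb Z,\qquad u_i\ne0.
$$

The number of regions in an open convex set is at most the number of subfamilies of hyperplanes, including the empty one, that have independent normals and a common point in the set. This follows by induction, since a new hyperplane adds as many regions as the old ones cut out on it. Hence
$$
K_E\le1+\sum_{j=1}^k\sum_{|I|=j}n_I,
$$
where $n_I$ counts the points of a translate of $h\mathbb Z^I$ in $U_IB_k$, and $U_I$ consists of the rows indexed by $I$.

Put $b=h\sqrt k$. The cubes of side $h$ centred at these points have disjoint interiors and lie in
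$$
U_IB_k+bB_j\subset\sqrt2\,(U_IU_I^{\top}+b^2\mathrm{Id})^{1/2}B_j,
$$
as a comparison of support functions shows. Hadamard's inequality gives
$$
n_I\le\omega_j2^{j/2}\prod_{i\in I}\frac{\|u_i\|+b}{h}.
$$
Since $\sum_i(\|u_i\|+b)/h\le2d\sqrt k/\delta$, we obtain
$$
\sum_{|I|=j}n_I\le\frac{\omega_j2^{j/2}}{j!}\Big(\frac{2d\sqrt k}{\delta}\Big)^j\le\Big(\frac{C\rho}{\delta}\Big)^j\Big(\frac kj\Big)^{3j/2}.
$$
Now use $(k/j)^j\le e^k$ and sum over $j$.

**Part (c).** For $R>0$, let $V_1,V_2,\dots$ be independent and uniform on $(1+R)B$. Assign each $x\in B$ to the first closed ball $B(V_i,R)$ containing it, and let the complement of $B$ be one more cell. Almost surely finitely many balls cover $B$, so this partition is regular and $2R$-fine. Put
$$
r=\frac{R}{4\sqrt\rho},\qquad\eta=\frac{r^2}{R}=\frac{R}{16\rho},\qquad q=(1+2/r)^k.
$$

**Lemma A.2.** *For a flat $E$, let $H_E$ be the number of cells containing a point of $B$ within distance $\eta$ of $E$. Then*
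$$
\mathbb EH_E\le C^kq,\qquad \mathbb P\{H_E>C^k(q+s)\}\le e^{-s}\quad(s\ge0).
$$
*For $x\in E\cap B$ and every integer $j\ge1$,*
$$
\mathbb E\operatorname{diam}(A(x)\cap E)^{2j}\le\big(64(1+2j)r^2\big)^j.\tag{6}
$$

*Proof.* Write $x_\parallel$ for the projection of $x$ onto $E$, and $x_\perp=x-x_\parallel$. Take an $r$-net of the projection of $B$ with at most $q$ points. To a net point $w$ attach the *piece*
$$
\{x:\|x_\parallel-w\|\le r,\ \|x_\perp\|\le\eta\},
$$
and keep only the pieces that meet $B$. A piece is *alive* until a single ball contains it. A step is a *hit* if its ball meets a living piece, and a *kill* if its ball contains one. Every cell counted by $H_E$ is created by a hit, and there are at most $q$ kills.

Condition on the past. Let $S\ne\emptyset$ be the set of net points of the living pieces, and put $\Lambda(t)=\lambda_E\{w:\operatorname{dist}(w,S)\le t\}$. Shrinking each Voronoi cell of $S$ towards its site shows that $\Lambda(tr)\le t^k\Lambda(r)$ for $t\ge1$.

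A centre $v$ with $\operatorname{dist}(v_\parallel,S)\le r$ and $\|v_\perp\|\le R-4\eta$ gives a kill, because
$$
4r^2+(R-3\eta)^2=R^2-2R\eta+9\eta^2\le R^2.
$$
Such centres lie in $(1+R)B$, as the pieces meet $B$. Their volume is
$$
\Lambda(r)\,\omega_{d-k}R^{d-k}\Big(1-\frac1{4\rho}\Big)^{d-k}\ge\Lambda(r)\,\omega_{d-k}R^{d-k}e^{-k/2}.
$$

Now let $v$ give a hit, and let $i\ge0$ be the least integer with $\operatorname{dist}(v_\parallel,S)\le(i+2)r$. Every point $x$ of a living piece has $\|x_\parallel-v_\parallel\|\ge ir$. So $i\le4\sqrt\rho$ and
$$
\|v_\perp\|\le\eta+\sqrt{R^2-i^2R\eta}\le R\exp\Big(\frac{1-i^2/2}{16\rho}\Big).
$$
The ratio of the volume of hitting centres to that of killing centres is thus at most
$$
e^{k}\sum_{0\le i\le4\sqrt\rho}(i+2)^k\exp\Big(-\frac{i^2k(1-1/\rho)}{32}\Big).
$$
For $\rho\ge2$ the sum is at most $\big(\sum_i(i+2)e^{-i^2/64}\big)^k$, and for $\rho<2$ it is at most $6\cdot7^k$.

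Hence each hit is a kill with conditional probability at least $p=C^{-k}$. The number of hits is stochastically dominated by the waiting time for $\lfloor q\rfloor$ successes in Bernoulli trials with parameter $p$. Its mean is at most $q/p$. By Chernoff's bound it exceeds $\lceil(2q+8s)/p\rceil$ with probability at most $e^{-s}$.

For (6), the centre $V$ of the first ball containing $x$ is uniform on $B(x,R)$. The section of this ball by $E$ has diameter $2R\sqrt\beta$, where $\beta=1-\|V_\perp\|^2/R^2$ has the law $\mathrm{Beta}(k/2+1,(d-k)/2)$. Finally,
$$
\mathbb E\beta^j=\prod_{i=1}^j\frac{k+2i}{d+2i}\le\Big(\frac{1+2j}\rho\Big)^j.\qquad∎
$$

Take $R=\delta/2$. Describe flats by pairs $(x_0,U)$ as above, and choose an $\eta/2$-net of these pairs in the norm $\max\{\|x_0\|,\|U\|_{\rm op}\}$. It has at most $M=(1+4/\eta)^{d(k+1)}$ elements, and every $E\cap B$ lies within distance $\eta$ of a net flat. Apply Lemma A.2 with $s=1+\log M$. By the union bound, some realisation satisfies
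$$
H_{E'}\le C^k\big\{(\sqrt\rho/\delta)^k+d\log(d/\delta)\big\}\quad\text{for all net flats }E'.\tag{7}
$$
This bounds $K(\mathcal P)$. For $k\ge3$, the second term is absorbed by the first because $d\log(d/\delta)\le2k^{3/2}\rho^{3/2}/\delta$. For $\delta\le1/d$, it is absorbed because $d\log(d/\delta)\le4d/\sqrt\delta\le4\sqrt{k\rho}/\delta$.

**Part (d).** We adapt the usual proof of Lebesgue's covering theorem, assuming only regularity and mesh at most $1/4$. Let $u$ be the unit vector given by regularity, and let $0<\ell\le1/4$. For $\|x\|\le1/2$, put
$$
F(x)=\int_0^1y_{A(x+s\ell u)}\,ds.
$$
For every $x$ and almost every $s$, the point $x+s\ell u\in B^*$ is interior to its cell $A$, and so belongs to $S_A$. Hence $F$ is continuous by dominated convergence, and $\|F(x)-x\|\le3/8$.

For $\|y\|\le1/8$, Brouwer's theorem applied to $x\mapsto x-F(x)+y$ gives an $x$ with $F(x)=y$. The convex hulls of at most $d$ of the points $y_A$ have total volume zero. Choose $y$ outside them. Then the segment $[x,x+\ell u]\subset B^*$ meets at least $d+1$ cells in positive length. ∎

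### A.2 Proof of the upper bounds in Theorems 2.2 and 3.1

Fix a distribution in $\mathcal F$, a partition and $0<\varepsilon\le1$. Put $\Delta(x)=\operatorname{diam}(A(x)\cap E\cap B)$. If $|m(x)|\ge2\Delta(x)$ and $A=A(x)$, then $\nu(A)$ has the sign of $m(x)$ and $|\nu(A)|\ge\mu(A)|m(x)|/2$. An error at $x$ then forces the sampling error or the averaged noise to be at least $\mu(A)|m(x)|/4$ in absolute value.

We have $\operatorname{Var}\nu_n(A)\le\mu(A)/n$. By the inequalities of Chebyshev and Markov, the two events have probabilities at most
$$
\frac{16}{n\mu(A)m(x)^2}\qquad\text{and}\qquad\frac{12}{\sqrt N\mu(A)|m(x)|}.
$$
Integrating over $\{|m|>\varepsilon\}$ and using the margin condition on the rest, we get
$$
\mathcal E(\widetilde D_n)\le\varepsilon^{1+\gamma}+\int|m|\,\mathbb I_{\{\varepsilon<|m|<2\Delta\}}\,d\mu+\frac{16K_E}{n\varepsilon}+\frac{12K_E}{\sqrt N}.\tag{8}
$$
The same bound holds for $D_n$ without the last term.

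For the partitions of Theorem 2.1(a) and (c), take $\delta=\varepsilon/4$, and put $\tau=\rho$ and $\tau=\sqrt\rho$ respectively. The integral in (8) vanishes.

For the random partition, take $r=\varepsilon$ in Lemma A.2 and put $\tau=1$. Fix $j$ with $2j>1+\gamma$. By (6), $\mathbb P\{|m(x)|<2\Delta(x)\}\lesssim(\varepsilon/|m(x)|)^{2j}$. Splitting into the sets $\{2^i\varepsilon<|m|\le2^{i+1}\varepsilon\}$ shows that the expected integral is
$$
\lesssim\sum_{i\ge0}(2^{i+1}\varepsilon)^{1+\gamma}2^{-2ji}\lesssim\varepsilon^{1+\gamma}.
$$

In all three cases $\mathbb EK_E\le(C\tau/\varepsilon)^k$ with $C\ge1$. In case (c) with $k\le2$, this requires $\varepsilon\le1/d$. Put $C_0=C$ for $k\ge3$ and $C_0=1$ otherwise. For observable and privatised data respectively, choose
$$
\varepsilon=C_0(\tau^k/n)^{1/(2+\gamma+k)},\qquad\varepsilon=C_0(\tau^k/\sqrt N)^{1/(1+\gamma+k)}.
$$
For $k\le2$, the condition $\varepsilon\le1/d$ is exactly the proviso in the theorems. If $\varepsilon>1$, the claims are trivial. Otherwise every term of (8) that is present is $\lesssim\varepsilon^{1+\gamma}$. In the private case we use here that $n\varepsilon\ge\sqrt N$. ∎

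### A.3 Proof of the lower bounds in Theorems 2.2, 3.1 and 3.2

Let $0<\varepsilon\le1/16$. In every construction below, $E$ meets $B^*$ and $m$ vanishes outside $\frac78B$. Any mass not explicitly assigned is spread uniformly over $E\cap(B\setminus\frac78B)$. By Pinsker's inequality, every test between two laws with Kullback–Leibler divergence at most $1/2$ has average error probability at least $1/4$.

**Lemma A.3.** *Consider two distributions with the same $\mu$ and with cell means $\nu,\nu'$. For any set $\mathcal A$ of cells, the two laws of $(Z_{i,A})_{i\le n,A\in\mathcal A}$ satisfy*
$$
\mathrm{KL}\le N\sum_{A\in\mathcal A}(\nu(A)-\nu'(A))^2.
$$

*Proof.* Put $\ell_A^\pm(z)=\exp\{\alpha(|z_A|-|z_A\mp1|)/2\}\in[e^{-\alpha/2},e^{\alpha/2}]$. With respect to pure noise, the two laws of one report have densities $L,L'$ that are mixtures of these functions and the constant $1$. Moreover,
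$$
L-L'=\sum_{A\in\mathcal A}(\nu(A)-\nu'(A))\,\frac{\ell_A^+-\ell_A^-}{2}.
$$
Under pure noise the fractions are independent, centred and bounded by $\sinh(\alpha/2)$. Also $L'\ge e^{-\alpha/2}$. So the $\chi^2$ divergence of one report is at most $e^{\alpha/2}\sinh^2(\alpha/2)\le\alpha^2$ times the sum of squares. Now use $\mathrm{KL}\le\chi^2$ and add over the reports. ∎

**Step 1: mesh greater than $\varepsilon$.** Some cell contains sets $A_1,A_2\subset B^*$ of positive volume at distance greater than $\varepsilon$. Let $V\in\mathbb R^d$ and $G\in\mathbb R^{d\times k}$ have independent standard normal entries. For $z\ne z'$, the pair $(V+Gz,V+Gz')$ has a positive density on $\mathbb R^{2d}$. By Fubini's theorem, some flat $E$ has $\lambda_E(A_1)>0$ and $\lambda_E(A_2)>0$.

Put mass $\frac12(\varepsilon/4)^\gamma$ uniformly on each $A_i\cap E$, and let
$$
m_\pm(x)=\pm\big[(\varepsilon/4-\operatorname{dist}(x,A_1))_+-(\varepsilon/4-\operatorname{dist}(x,A_2))_+\big].
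$$
Both distributions belong to $\mathcal F$, and they give $(A(X),Y)$ the same law. Hence $D_n$, and every rule based on (3), has risk at least $\frac12(\varepsilon/4)^{1+\gamma}$ under one of them.

**Step 2: sign rules, mesh at most $\varepsilon$.** Let $\mu_0$ be a probability measure with a density on a compact set $F\subset E\cap B^*$, and suppose that $\sum_A\mu_0(A)^2\le1/J$. Assign the mass $\varepsilon^\gamma\mu_0$, and put $m_\pm(x)=\pm(\varepsilon-\operatorname{dist}(x,F))_+$. Both distributions belong to $\mathcal F$.

By Markov's inequality, the cells with $\mu_0(A)\le2/J$ carry at least half of $\mu_0$. The decision in such a cell uses only the data of that cell. The divergence between the two laws of these data is at most
$$
n\varepsilon^\gamma\mu_0(A)\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{6n\varepsilon^{2+\gamma}}J
$$
in the observable case. By Lemma A.3 it is at most $16N\varepsilon^{2+2\gamma}/J^2$ in the private case. If the relevant bound is at most $1/2$, the average of the two risks is at least $\varepsilon^{1+\gamma}/8$.

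Lemma A.1 with $Q=W$ supplies $J=(c\tau/\varepsilon)^k$. So, with a small absolute constant $c$, we may take respectively
$$
\varepsilon=c\min\{1,\tau^k/n\}^{1/(2+\gamma+k)},\qquad\varepsilon=c\min\{1,\tau^{2k}/N\}^{1/(2+2\gamma+2k)}.
$$
Together with Step 1, this proves the bounds for cubic and fixed partitions in Theorems 2.2 and 3.1.

For $k=1$ and a regular partition, let $F$ be the segment from the proof of Theorem 2.1(d), and give equal mass to $d+1$ of its cells. Then $J=d+1$. The choices $\varepsilon=c\min\{1,d/n\}^{1/(2+\gamma)}$ and $\varepsilon=c\min\{1,d/\sqrt N\}^{1/(1+\gamma)}$ give the two additional bounds.

**Step 3: arbitrary rules based on (3), mesh at most $\varepsilon$.** We use a hypercube of distributions, as in Audibert and Tsybakov (2007). Choose $4\varepsilon$-separated points $z_1,\dots,z_q\in\frac14B_k$ with $q\ge(16\varepsilon)^{-k}$. Let $Q_j$ be the ball of radius $\varepsilon$ about $z_j$. By Lemma A.1, some realisation of $T$ satisfies
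$$
\frac1q\sum_j\sum_A\mu_{Q_j}(A)^2\le(C/\tau)^k.
$$
Assign the mass $\varepsilon^\gamma q^{-1}\sum_j\mu_{Q_j}$. For $s\in\{-1,1\}^q$, put
$$
m_s(x)=\sum_js_j\min\{\varepsilon,(2\varepsilon-\|x-Tz_j\|)_+\}.
$$
These distributions belong to $\mathcal F$. By Lemma A.3, flipping $s_j$ changes the law of the entire release by a divergence of at most
$$
\kappa_j=4N\varepsilon^{2+2\gamma}q^{-2}\sum_A\mu_{Q_j}(A)^2.
$$
For $\varepsilon=c\min\{1,\tau^k/N\}^{1/(2+2\gamma+2k)}$, the mean of the $\kappa_j$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the risk of any classifier, averaged over $s$, is at least
$$
\sum_j\frac{\varepsilon^{1+\gamma}}{2q}\Big(1-\sqrt{\kappa_j/2}\Big)\ge\frac{\varepsilon^{1+\gamma}}4.
$$
Together with Step 1, this proves the lower bounds in Theorem 3.2.

**Step 4: unrestricted procedures.** Use the same hypercube on a coordinate subspace. For observable data one may take $\kappa_j=3n\varepsilon^{2+\gamma}/q$.

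For any sequentially interactive $\alpha$-LDP mechanism, input laws at total variation distance $v$ give transcripts with divergence at most $4(e^\alpha-1)^2nv^2$ (Duchi et al., 2018). Here $v=\varepsilon^{1+\gamma}/q$, so one may take $\kappa_j=12N\varepsilon^{2+2\gamma}/q^2$.

The choices of $\varepsilon$ in Step 2, with $\tau=1$, now give the lower bounds $\Phi(1/n)$ and $\Psi(1/N)$. The hypercube does not depend on the procedure, so these bounds also cover shared randomness and random partitions. ∎

### A.4 Proof of the upper bounds in Theorem 3.2

Take the partition of Theorem 2.1(a) or (c) with $\delta=\varepsilon/4$, where $\varepsilon\le1/d$. We first find a family $\mathfrak A$ of sets of cells with $|\mathfrak A|\le(2/\varepsilon)^{C(d)}$ and the following properties:

- For every flat $E$, some $\mathcal A\in\mathfrak A$ contains all cells counted by $K_E$.
- Each $\mathcal A\in\mathfrak A$ has at most $K:=(C\tau/\varepsilon)^k$ cells, where $C\ge3$.
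- For each $\mathcal A\in\mathfrak A$, there is a flat such that every cell of $\mathcal A$ has a point of $B$ within $\varepsilon/4$ of it.

For partition (c), take the sets of cells counted in (7).

For cubes, take the sets of cells counted by $K_E$ as $E$ varies. The condition that $E\cap B\cap(y+(0,h]^d)$ has nonempty interior in $E$ is semialgebraic in $(x_0,U,y,h)$, by the Tarski–Seidenberg theorem. The sections of a semialgebraic set form a class of finite VC dimension (Stengle and Yukich, 1989). At most $(C\sqrt d/\varepsilon)^d$ cubes meet $B$, so Sauer's lemma gives the bound on $|\mathfrak A|$.

For each $\mathcal A$, take an $\varepsilon$-net of the projection of $B$ onto its flat. This divides $\mathcal A$ into at most $q=(3/\varepsilon)^k$ groups, each of diameter at most $3\varepsilon$ within $B$. Let $\mathcal G$ consist of the functions on cells that vanish outside some $\mathcal A\in\mathfrak A$ and are constant, equal to $\pm1$, on each of its groups. If $\varepsilon$ is small in terms of $d$, then $\log(2|\mathcal G|)\le q\le K$. Put
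$$
S(g)=\sum_Ag(A)\nu(A),\qquad\widehat S(g)=\sum_Ag(A)\widetilde\nu_n(A).
$$
Let $\widehat g$ maximise $\widehat S$ over $\mathcal G$, and classify $x$ by $\operatorname{sign}\widehat g(A(x))$. Given the data, the excess error probability is at most $\int|m|\,d\mu-S(\widehat g)$.

For comparison, take an $\mathcal A$ that covers the true flat. Let $g^*$ equal, on each group, the sign of $m$ at one point of that group in $B$. This sign can be wrong only where $|m|\le3\varepsilon$. Therefore the risk of our rule is at most
$$
2(3\varepsilon)^{1+\gamma}+2\,\mathbb E\max_{g\in\mathcal G}|\widehat S(g)-S(g)|.
$$

The difference $\widehat S(g)-S(g)$ has two independent parts. One is a centred average of $n$ independent variables with values in $[-1,1]$. The other is $\sigma/n$ times a sum of at most $nK$ independent Laplace variables of unit variance. For $|t|\le n/\sigma$, its moment generating function is thus at most
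$$
e^{t^2/(2n)}\Big(1-\frac{t^2\sigma^2}{2n^2}\Big)^{-nK}\le e^{9t^2K/N}.
$$
The value $t=\sqrt{qN/(9K)}$ is admissible because $q\le K$. It gives
$$
\mathbb E\max_{g\in\mathcal G}|\widehat S(g)-S(g)|\le\frac qt+\frac{9tK}N=6\sqrt{\frac{Kq}N}\le\frac{(C\sqrt\tau/\varepsilon)^k}{\sqrt N}.
$$
Take $\varepsilon=C(\tau^{k/2}/\sqrt N)^{1/(1+\gamma+k)}$, which is small enough for $N\ge N_0(d,\gamma)$. The risk is then $\lesssim\varepsilon^{1+\gamma}\lesssim\Psi(\tau^k/N)$. ∎

### A.5 Proof of Theorems 2.3 and 3.3

We keep the conventions of A.3, but every distribution now includes the background measure $a\lambda_E$ on $E\cap B$. We use the bound $k\omega_k\le34$.

*Mesh greater than $\varepsilon$.* Take $E,A_1,A_2$ from Step 1, and choose $x_i$ in the support of $\lambda_E$ restricted to $A_i$. Put
$$
m(x)=\psi(\|x-x_1\|)-\psi(\|x-x_2\|),\qquad\psi(s)=\min\{\varepsilon/4,(\varepsilon/2-s)_+\}.
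$$
Add mass $a\varepsilon^\gamma$ uniformly on each set $A_i\cap E\cap B(x_i,\varepsilon/4)$.

For $t<\varepsilon/4$, the set $\{0<|m|\le t\}$ consists of two shells of total mass at most $68at\le t^\gamma$. For $t\ge\varepsilon/4$, its mass is at most $70a\varepsilon^\gamma\le t^\gamma$. So the distribution belongs to $\mathcal F_+$. Both sign rules are constant on $A_1\cup A_2$, and hence have risk at least $a\varepsilon^{1+\gamma}/4$.

*Mesh at most $\varepsilon$.* Let $Q=rB_k$, where $r=\varepsilon^{\gamma/k}/4\in[\varepsilon/4,1/4]$. Fix a realisation of $T$ with $\sum_A\mu_Q(A)^2\le(C\varepsilon/(\tau r))^k=:1/J$. Put
$$
m_\pm(x)=\pm\min\{\varepsilon/8,(r-\|x-T0\|)_+\}.
$$
The mass of $\{0<|m_\pm|\le t\}$ is at most $34at$ for $t<\varepsilon/8$, and at most $34a\varepsilon^\gamma$ otherwise. So both distributions belong to $\mathcal F_+$.

On $T(Q/2)$, which has $\mu_Q$-mass $2^{-k}$, we have $|m_\pm|=\varepsilon/8$. The cells with $\mu_Q(A)>2^{k+1}/J$ have total $\mu_Q$-mass at most $2^{-k-1}$. Thus a part of $T(Q/2)$ of $\mu$-mass at least $a\omega_k8^{-k}\varepsilon^\gamma/2$ lies in cells with
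$$
\mu(A\cap TQ)\le(C\varepsilon/\tau)^k.
$$
As in Step 2, the divergence for the data of such a cell is at most $n\varepsilon^2(C\varepsilon/\tau)^k$ in the observable case and $N\varepsilon^2(C\varepsilon/\tau)^{2k}$ in the private case. These are at most $1/2$ for, respectively,
$$
\varepsilon=c\min\{1,\tau^k/n\}^{1/(2+k)},\qquad\varepsilon=c\min\{1,\tau^{2k}/N\}^{1/(2+2k)}.
$$
The average of the two risks is then at least $a\omega_k8^{-k}\varepsilon^{1+\gamma}/64$. Combining the two cases proves both theorems. ∎
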